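# ON HADAMARD DIFFERENTIABILITY AND REGRESSION VERSIONS OF LOCATION FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

Consider a linear model with an intercept, $p$ regressors and i.i.d. errors having a positive, uniformly continuous density. Every location functional that is Hadamard differentiable at the error distribution, for the supremum norm, is shown to have an affine equivariant regression version with the same influence function. The linear approximation holds in Euclidean norm, outside an event of superexponentially small probability, provided that the largest joint leverage of $p$ observations tends to zero. For sub-Gaussian designs this asks only that $p=o(n)$. Under a Kullback–Leibler condition on the errors, no regression equivariant estimator admits such an approximation on any other sequence of designs.

*AMS Subject Classifications:* 62F35, 62G20, 62J05.

*Key words and phrases:* affine equivariance, Hadamard differentiability, increasing dimension, influence function, leverage, projection estimator, statistical functional process.

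## 1. INTRODUCTION

Many estimators of location are obtained by evaluating a functional $T$ at the empirical distribution function (d.f.) $F_n$ of i.i.d. variables $Z_1,\dots,Z_n$ with d.f. $F$. When $T$ is Hadamard differentiable at $F$, the calculus of Reeds [18] and Fernholz [5] gives

$$T(F_n)=T(F)+n^{-1}\sum_{i=1}^n\psi(Z_i)+o_P(n^{-1/2}),\tag{1.1}$$

where $\psi$ is the influence function. Nothing about the inner structure of $T$ is needed.

Now let

$$X_i=\alpha+\beta'c_i+Z_i,\qquad 1\le i\le n,\tag{1.2}$$

where $T(F)=0$ and the known vectors $c_i\in R^p$ are normalized so that $\sum c_i=0$ and $\sum c_ic_i'$ is the identity. The design and its dimension $p\ge1$ may depend on $n$. The regression counterpart of (1.1) is

$$\Big\|\hat\beta-\beta-\sum_{i=1}^nc_i\psi(Z_i)\Big\|=o_P(\sqrt p).\tag{1.3}$$

Since the linear term has norm of order $\sqrt p$, (1.3) expresses first order equivalence.

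For $p=1$, Ren and Sen [19, Theorem 3.2] linearized the process

$$\Big(\sum c_i^+\Big)T(F^+)-\Big(\sum c_i^-\Big)T(F^-),\tag{1.4}$$

in which $F^\pm$ is the d.f. of the residuals weighted by the positive or negative parts of the $c_i$. Their purpose was to study M-estimators with a given score. However, (1.4) is computed from $T$ alone, and this suggests a different question. *Can an arbitrary Hadamard differentiable location functional be turned into an affine equivariant regression estimator satisfying (1.3), and for which designs?*

For monotone $T$ our construction is as follows. Setting (1.4) equal to zero defines a slope on one regressor. We apply this to every normalized linear combination of the regressors, and choose the fit whose residuals have the smallest maximal slope. There is no tuning constant, and $\psi$ is never estimated. A one-step variant handles functionals that are not monotone.

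Suppose that $F$ has a positive, uniformly continuous density. We prove (1.3), with superexponential probability bounds, whenever the largest joint leverage of $p$ observations tends to zero. For fixed $p$ this is Huber's leverage condition [8]. For sub-Gaussian designs it holds as soon as $p=o(n)$. Under a Kullback–Leibler condition on $F$, it is also necessary for *any* regression equivariant estimator to satisfy these bounds. For normal errors, $p=o(n)$ is necessary even for the approximation in probability.

Regression versions of location estimators have usually been built one class at a time: M-estimators in [8], R-estimators in [10], and L-estimators in [2] and [12]. Bickel [2] already used residual d.f.'s weighted by the regressors, in a coordinate dependent way. Balancing the locations of two groups of residuals is the idea of the resistant line [9]. Our passage from one regressor to many is the projection method of Maronna and Yohai [15]. Projection and depth estimators typically have non-normal limits (see [1]). The weights in (1.4) avoid this, because they make the leading term linear in the direction of projection.

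For increasing $p$, the available theory mainly concerns estimators defined by an explicit loss or score; see Portnoy [17], He and Shao [7] and Pan and Zhou [16]. The classical variance formula fails when $p/n$ has a positive limit [4]. Residual empirical processes have been linearized with error $o_P(1)$ for fixed $p$ [13], and for $p^3=o(n)$ up to logarithmic factors [3, 21]. That accuracy is in general unavailable when $p^2/n\to\infty$ [14]. We instead obtain accuracy $o(\sqrt p)$, uniformly over the weights as well as the parameter. This lets a Hadamard derivative at the single point $F$, with no rate for its remainder, reach $p=o(n)$. For the use of such derivatives at the scale of moderate deviations, see Gao and Zhao [6].

Section 2 contains the assumptions and the definition of the estimator. Section 3 contains the results and their proofs, except for the uniform expansion, Theorem 3.1, which is proved in Section 4.

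## 2. PRELIMINARY NOTIONS

Write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the supremum norm, and $\mathbf e=(1,\dots,1)\in R^n$. Let

$$V_0=\{(u'c_1,\dots,u'c_n):u\in R^p\},\qquad V=V_0\oplus R\mathbf e,$$

with orthogonal projections $\Pi_0$ and $\Pi$. Then (1.2) reads $X=m+Z$ with $m\in V$, and

$$\|\hat m-m\|^2=n(\hat\alpha-\alpha)^2+\|\hat\beta-\beta\|^2.$$

An estimator $\hat m:R^n\to V$ is *regression equivariant* if $\hat m(y+u)=\hat m(y)+u$ for all $u\in V$. It is *affine equivariant* if it depends on the design only through $V$. Real functions act on vectors coordinatewise.

The largest joint leverage of $k$ observations is

$$h_n(k)=\max\Big\{\sum_{i\in I}w_i^2:\ w\in V,\ \|w\|=1,\ |I|\le k\Big\}.\tag{2.1}$$

Thus $h_n(1)=\max_i\Pi_{ii}$, and $h_n(jk)\le jh_n(k)$ for integers $j\ge1$. Throughout, $k=k_n\ge p$ is a sequence of integers and $r=\sqrt k$. The basic choice is $k=p$; larger values give smaller exceptional probabilities.

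DEFINITION. We write $R_n=o_E(r)$ if, for all $\epsilon,B>0$,

$$P(|R_n|>\epsilon r)\le e^{-Bk}\quad\text{for all large }n.$$

Probabilities are outer probabilities where necessary. The property implies $R_n=o_P(r)$, and is equivalent to it when $k$ is bounded. Since $k\ge1$, a constant factor in front of $e^{-Bk}$ is immaterial.

We shall use the following assumptions.

**(A)** $h_n(k_n)\to0$.

**(B)** $F$ has a positive, uniformly continuous density $f$.

**(C)** For some $C_F<\infty$ and all real $t$, $\int f(z)\log\{f(z)/f(z+t)\}\,dz\le C_Ft^2$.

Assumption (B) is equivalent to that of [19]. It implies that $f$ belongs to the space $C_0(R)$ of continuous functions vanishing at $\pm\infty$. Assumption (C) is needed only for the converse. It holds for the normal, logistic, Laplace and Student laws.

Let $\mathcal F$ be a translation invariant class of d.f.'s containing $F$ and all finitely supported d.f.'s.

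DEFINITION. A map $T:\mathcal F\to R$ is a *location functional* if $T(G(\cdot-t))=T(G)+t$ for all $G$ and $t$. It is *monotone* if $G_1\ge G_2$ pointwise implies $T(G_1)\le T(G_2)$.

DEFINITION. $T$ is *Hadamard differentiable at $F$* if there is a finite signed measure $\mu$ such that

$$\{T(G_j)-T(F)\}/t_j\to-\int H\,d\mu\tag{2.2}$$

whenever $t_j\to0+$, $G_j\in\mathcal F$, and $(G_j-F)/t_j$ converges uniformly to some $H\in C_0(R)$.

This tangential notion is weaker than the one used in [19]. Under (B) it covers the median, and all mixtures of quantiles over a compact range of levels in $(0,1)$, such as trimmed means [22, Lemmas 3.9.20 and 3.9.23]. For M- and R-functionals, see [5].

The influence function is

$$\psi(z)=\int\big(F(x)-1\{z\le x\}\big)\,d\mu(x).\tag{2.3}$$

It is bounded by the total variation $|\mu|$, and $E\psi(Z_1)=0$. For a location functional under (B), the choice $G_j=F(\cdot+t_j)$ in (2.2) gives $\int f\,d\mu=1$. Hence

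$$\lambda(t):=E\psi(Z_1+t)=\int\{F(x)-F(x-t)\}\,d\mu(x)\quad\text{satisfies}\quad\lambda'(0)=1.\tag{2.4}$$

In particular $\sigma^2:=E\psi(Z_1)^2>0$.

For $w,y\in R^n$ with $a(w):=\sum w_i^+>0$, define the d.f.

$$G(w,y)(x)=a(w)^{-1}\sum_iw_i^+1\{y_i\le x\}.$$

For a unit vector $w\in V_0$ we have $a(w)=a(-w)$, and (1.4) becomes

$$\Phi(w,y)=a(w)\{T(G(w,y))-T(G(-w,y))\}.\tag{2.5}$$

This is unchanged when a multiple of $\mathbf e$ is added to $y$.

**LEMMA 2.1.** *Let $T$ be a monotone location functional. For each unit $w\in V_0$, the function $s\mapsto\Phi(w,y-sw)$ is strictly decreasing and has a unique zero $s(w,y)$. The function $S(y)=\sup_w|s(w,y)|$ is finite and lower semicontinuous, and*

$$\|v_1-v_2\|\le S(y-v_1)+S(y-v_2),\qquad v_1,v_2\in V_0.\tag{2.6}$$

*Proof.* If $y_i'\le y_i+t$ whenever $w_i>0$, then $T(G(w,y'))\le T(G(w,y))+t$. So $\Phi(w,\cdot)$ is Lipschitz, and $\Phi(w,y-sw)$ decreases in $s$ at rate at least $2a(w)\min_{w_i\ne0}|w_i|$. The zero therefore exists, is unique and is continuous in $y$. Consequently $S$ is lower semicontinuous. Note that $s(-w,y)=-s(w,y)$.

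To prove finiteness, we may assume $0\le y_i\le D$ for all $i$. Since $a(w)\ge1/2$, the indices with $|w_i|<1/(4n)$ carry at most half of the weight on either side. At $s=4nD$, the law $G(w,y-sw)$ is thus stochastically at most the uniform law on $\{0,D\}$, and $G(-w,y-sw)$ is stochastically at least that law. Hence $S(y)\le4nD$.

Finally, for $w=(v_1-v_2)/\|v_1-v_2\|$ we have $s(w,y-v_2)-s(w,y-v_1)=\|v_1-v_2\|$. This is the argument of [15], and it gives (2.6). □

By Lemma 2.1, the minimizers of $v\mapsto S(X-v)$ on $V_0$ form a nonempty compact set.

DEFINITION. For a monotone location functional $T$, let $\hat v$ be the centre of the smallest ball containing this set. The *regression version* of $T$ is

$$\hat m=\hat v+T(G(\mathbf e,X-\hat v))\,\mathbf e.\tag{2.7}$$

This estimator is regression and affine equivariant. It is Borel measurable, because the set of minimizers depends measurably on $X$ [20, Theorem 14.37]. The centre lies in the convex hull of the minimizers, so (2.6) gives

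$$\|\hat v-v\|\le2S(X-v)\quad\text{for every }v\in V_0.\tag{2.8}$$

For the mean, the construction returns least squares. For two samples, it estimates the shift by the difference of the two values of $T$.

We record two tools. Under (A), put

$$j=\lceil h_n(k)^{-1/4}\rceil,\qquad\delta=j^{-1/2},\qquad\zeta=j\,h_n(k)^{1/2},$$

so that $\delta\to0$ and $\zeta\to0$. For $w\in V$ with $\|w\|\le1$ and any $I$ with $|I|\le jk$, subadditivity and the Cauchy–Schwarz inequality give

$$\sum_{i\in I}w_i^2\le\zeta^2,\qquad\sum_{i\in I}|w_i|\le\zeta r.\tag{2.9}$$

This applies to $I_w=\{i:|w_i|>\delta/r\}$. It also applies to $I^v=\{i:|v_i|>K\delta\}$ whenever $\|v\|\le Kr$.

The second tool is the inequality of Klein and Rio [11, Theorem 1.1]. Let $Y=\sup_g\sum_ig_i(Z_i)$ over a countable family, where $Eg_i(Z_i)=0$, $|g_i|\le b_0$ and $\sum_iEg_i(Z_i)^2\le\tau^2$. Then, for $x>0$,

$$P(Y\ge EY+x)\le\exp\Big\{-\frac{x^2}{2\tau^2+4b_0EY+3b_0x}\Big\}.\tag{2.10}$$

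## 3. MAIN RESULTS

In this section and the next, (B) is assumed, and $T$ is a location functional that is Hadamard differentiable at $F$, with $T(F)=0$.

**THEOREM 3.1.** *Assume (A). Then, for every $K>0$,*

$$\sup_{w,v}\Big|a(w)T(G(w,Z-v))-\sum_iw_i^+\{\psi(Z_i)-v_i\}\Big|=o_E(r),\tag{3.1}$$

*where the supremum is over all unit $w\in V$ with $\sum w_i\ge0$ and all $v\in V$ with $\|v\|\le Kr$.*

We defer the proof to Section 4 and turn to the estimator.

**THEOREM 3.2.** *Assume (A), and let $T$ be monotone. Then its regression version satisfies*

$$\|\hat m-m-\Pi\psi(Z)\|=o_E(r).\tag{3.2}$$

*In particular, (1.3) holds if $h_n(p)\to0$.*

*Proof.* By equivariance we may take $m=0$. Fix $B>0$ and $0<\epsilon\le1$. The unit sphere of $V$ has a $1/2$-net with at most $5^{2k}$ points. Hoeffding's inequality on this net gives a constant $K$ such that

$$P(\|\Pi\psi(Z)\|>Kr)\le e^{-Bk}.\tag{3.3}$$

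Work on the event that $\|\Pi\psi(Z)\|\le Kr$ and that the supremum in (3.1), with $K+6$ in place of $K$, is at most $\epsilon r$. Its complement has probability at most $2e^{-Bk}$ for large $n$.

Put $v^*=\Pi_0\psi(Z)$. Applying (3.1) to $w$ and $-w$, we obtain

$$|\Phi(w,Z-v)-\langle w,v^*-v\rangle|\le2\epsilon r\tag{3.4}$$

for all unit $w\in V_0$ and all $v\in V_0$ with $\|v\|\le(K+6)r$. At $v=v^*+3\epsilon rw$, (3.4) shows that $\Phi(w,Z-v)<0$. Hence $s(w,Z-v^*)<3\epsilon r$ for every $w$, and so $S(Z-v^*)\le3\epsilon r$. By (2.8),

$$\|\hat v-v^*\|\le6\epsilon r.$$

Now use (3.1) with $w=\mathbf e/\sqrt n$ and $v=\hat v$. Since $\sum\hat v_i=0$,

$$\Big|\sqrt n\,T(G(\mathbf e,Z-\hat v))-n^{-1/2}\sum_i\psi(Z_i)\Big|\le\epsilon r.$$

Thus $\|\hat m-\Pi\psi(Z)\|\le7\epsilon r$. □

Monotonicity can be dispensed with by taking one step from the median.

**COROLLARY 3.3.** *Assume (A). Whether or not $T$ is monotone, there is a regression and affine equivariant estimator, constructed without knowledge of $F$, which satisfies (3.2).*

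*Proof.* Let $\tilde v$ be the vector $\hat v$ belonging to the median. With $\Phi$ formed from $T$, consider the convex function

$$u\mapsto\sup_{w\in V_0,\ \|w\|=1}|\Phi(w,X-\tilde v)-\langle w,u\rangle|,\qquad u\in V_0.$$

It is either identically infinite, or finite and coercive. In the first case put $\hat u=0$. In the second, let $\hat u$ be its minimizer of least norm. Use $\hat v=\tilde v+\hat u$ in (2.7). The resulting estimator is equivariant.

Take $m=0$. Since $\tilde v$ is unchanged by adding a constant to the errors, Theorem 3.2 and (3.3) apply to the median. They give $P(\|\tilde v\|>Kr)\le2e^{-Bk}$ for a suitable $K$ and large $n$. If $\|\tilde v\|\le Kr$ and (3.4) holds, the convex function is at most $2\epsilon r$ at $u=v^*-\tilde v$. Hence $\|\hat v-v^*\|\le4\epsilon r$. The intercept is treated as before. □

The next theorem shows that no other construction can do with less than (A).

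**THEOREM 3.4.** *Let $\tilde m$ be any sequence of regression equivariant estimators, and put $R_n=\|\tilde m-m-\Pi\psi(Z)\|$.*

*(a) If (C) holds and $R_n=o_E(r)$, then (A) holds.*

*(b) If $F$ is normal and $R_n=o_P(\sqrt p)$, then $\sum_i\Pi_{ii}^2=o(p)$, and hence $p=o(n)$.*

*Proof.* Take $m=0$.

(a) Suppose that, along a subsequence, there are unit vectors $w\in V$ and sets $I$ with $|I|\le k$ and $\sum_Iw_i^2\ge\eta>0$. Let $Q_n$ be the probability measure putting mass $w_i^2$ at $rw_i$, $1\le i\le n$. Along a further subsequence, $Q_n$ converges weakly to some $Q$ on $[-\infty,\infty]$. For $x>0$, the indices $i\in I$ with $r|w_i|<x$ carry mass at most $x^2$. So $Q_n((-x,x))\le1-\eta+x^2$, and therefore $Q(\{0\})\le1-\eta$.

By (2.4), $\rho(t)=\lambda(t)/t$ extends continuously to $[-\infty,\infty]$, with $\rho(0)=1$ and $\rho(\pm\infty)=0$. Thus $\int\rho(Mt)\,dQ(t)\to Q(\{0\})$ as $M\to\infty$. Fix $M$ so large that this integral is less than $1-\eta/2$ and that $M\eta/2-2\ge3\|\psi\|_\infty$. Put

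$$v=Mrw,\qquad D=\langle w,\psi(Z+v)-\psi(Z)\rangle.$$

For large $n$,

$$ED=Mr\int\rho(Mt)\,dQ_n(t)\le Mr(1-\eta/2),\qquad\operatorname{Var}D\le4\|\psi\|_\infty^2.$$

Since $r\ge1$, Chebyshev's inequality gives

$$P\{D\ge(M-2)r\}\le4/9.\tag{3.5}$$

On the other hand, for every $B$ and large $n$, the set $\{z:\|\tilde m(z)-\Pi\psi(z)\|>r\}$ lies in a Borel set $\mathcal E_n$ with $P(Z\in\mathcal E_n)\le e^{-Bk}$. By (C), the Kullback–Leibler divergence of the law of $Z+v$ from that of $Z$ is at most $C_FM^2k$. The data processing inequality then gives

$$P(Z+v\in\mathcal E_n)\le\frac{C_FM^2k+\log2}{Bk}.$$

If neither $Z$ nor $Z+v$ is in $\mathcal E_n$, equivariance yields

$$\|v-\Pi\{\psi(Z+v)-\psi(Z)\}\|\le2r,$$

so that $D\ge(M-2)r$. For large $B$ this contradicts (3.5).

(b) Let $Z^*$ be an independent copy of $Z$, and put $Z'=Z+\Pi(Z^*-Z)$. Then $Z'$ has the law of $Z$, and $Z'-Z\in V$. With $g(z)=z-\psi(z)$, equivariance gives

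$$\Delta:=\|\Pi\{g(Z')-g(Z)\}\|=o_P(\sqrt p).$$

The variables $g(Z_i)$ are i.i.d. with finite fourth moment, so expanding the quadratic form gives

$$E\|\Pi\{g(Z)-Eg(Z)\}\|^4=O(p^2).$$

Thus $\Delta^2/p$ is uniformly integrable, and $E\Delta^2=o(p)$.

Let $g_l$ be the coefficients of $g$ in the Hermite polynomials orthonormal for $F$. By (2.4), $g_1=0$. Since $\psi$ is bounded, $g$ is not a.e. constant, and so $\sum_{l\ge2}g_l^2>0$. The matrix of correlations between $Z$ and $Z'$ is $\Lambda=\mathrm{Id}-\Pi$. Writing $\Lambda^{\circ l}$ for its entrywise power, we have

$$E\Delta^2=2\sum_{l\ge2}g_l^2\operatorname{tr}\{\Pi(\mathrm{Id}-\Lambda^{\circ l})\}.$$

Since $0\preceq\Lambda\preceq\mathrm{Id}$, the Schur product theorem gives $\Lambda^{\circ l}\preceq\operatorname{diag}(1-\Pi_{ii})$ for $l\ge2$. Each trace is therefore at least $\sum_i\Pi_{ii}^2$, which is at least $(p+1)^2/n$. □

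We next draw the distributional consequences. Up to the factor $1+\epsilon$, part (c) is the usual Gaussian bound for least squares with error variance $\sigma^2$. Here it holds without any moment assumption on $F$.

**COROLLARY 3.5.** *Let $T$ be monotone, and let $\hat m$ be its regression version.*

*(a) If $p$ is fixed and $h_n(1)\to0$, then $(\sqrt n(\hat\alpha-\alpha),\hat\beta-\beta)$ converges in law to $N(0,\sigma^2\mathrm{Id})$.*

*(b) If $p\to\infty$ and $h_n(p)\to0$, then $\|\hat m-m\|^2/p\to\sigma^2$ in probability.*

*(c) If $t=t_n>0$ and $h_n(\lceil p+t\rceil)\to0$, then for every $\epsilon>0$ and all large $n$,*

$$P\Big\{\|\hat m-m\|>(1+\epsilon)\,\sigma\big(\sqrt{p+1}+\sqrt{2t}\big)\Big\}\le e^{-t}.\tag{3.6}$$

*Proof.* Part (a) follows from Theorem 3.2 and Lindeberg's theorem. For (b), note that $\|\Pi\psi(Z)\|^2$ has mean $\sigma^2(p+1)$ and variance $O(p)$.

For (c), take $k=\lceil p+t\rceil$ and

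$$Y=\sup_{w\in V,\ \|w\|\le1}\ \sum_{i\notin I_w}w_i\psi(Z_i).$$

By (2.9), $Y$ differs from $\|\Pi\psi(Z)\|$ by at most $\zeta r\|\psi\|_\infty$. So $EY\le\sigma\sqrt{p+1}+o(r)$. Apply (2.10) with $\tau=\sigma$, $b_0=\delta\|\psi\|_\infty/r$ and $x=\sigma\sqrt{2t}+\epsilon r$. Since $t\le k$, for large $n$ we obtain

$$P(Y\ge EY+x)\le\exp\Big\{-\frac{2\sigma^2t+\epsilon^2k}{2\sigma^2+o(1)}\Big\}\le e^{-t-\kappa},\qquad\kappa=\frac{\epsilon^2}{4\sigma^2}.$$

By Theorem 3.2 with $B$ large, the remainder in (3.2) exceeds $\epsilon r$ with probability at most $(1-e^{-\kappa})e^{-t}$. Thus, with probability at least $1-e^{-t}$,

$$\|\hat m-m\|\le\sigma\big(\sqrt{p+1}+\sqrt{2t}\big)+3\epsilon r.$$

As $r\le\sqrt{p+1}+\sqrt{2t}$ and $\epsilon$ is arbitrary, (3.6) follows. □

**PROPOSITION 3.6.** *Suppose that the regressors, before normalization, are i.i.d. centred vectors $x_i$, independent of the errors, with identity covariance and sub-Gaussian norm bounded in $n$. If $p\le k=o(n)$, then (A) holds almost surely. In particular, conditionally on the design, (3.2) holds with $k=p$ whenever $p=o(n)$, and for monotone $T$, (3.6) holds whenever $p+t=o(n)$.*

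*Proof.* The rows $(1,x_i')$ are isotropic and sub-Gaussian. By [23, Theorem 5.39], the singular values of a matrix of $N$ such rows lie within $C\sqrt{p+1}+x$ of $\sqrt N$, except with probability $2e^{-cx^2}$. Here $C$ and $c$ depend only on the sub-Gaussian norm.

Apply the lower bound to the whole design, with $x=\sqrt n/4$. Apply the upper bound to each of the at most $(en/k)^k$ sets of $k$ rows, with $cx^2=3k\log(en/k)$. This gives

$$h_n(k)\le C'(k/n)\log(en/k)$$

except with probability $O(n^{-2})$. The Borel–Cantelli lemma completes the proof. □

## 4. PROOF OF THEOREM 3.1

Assume (A) and fix $K$. Below, $w$ ranges over the unit ball of $V$, and $v$ over the ball of radius $Kr$ in $V$.

We begin with two consequences of (2.9). If $\|w\|=1$ and $\sum w_i\ge0$, then

$$2a(w)\ge\sum_i|w_i|\ge\frac r\delta\sum_{i\notin I_w}w_i^2\ge\frac{(1-\zeta^2)r}{\delta}.\tag{4.1}$$

So $r/a(w)\to0$, uniformly over such $w$. Next, let $\omega_f$ be the modulus of continuity of $f$. Separating the indices in $I^v$ from the others and using the Cauchy–Schwarz inequality, we get

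$$\sup_{w,v,x}\Big|\sum_iw_i^+\{F(x+v_i)-F(x)-f(x)v_i\}\Big|\le e_nr,\tag{4.2}$$

where $e_n=K\{\omega_f(K\delta)+2\zeta\|f\|_\infty\}\to0$.

It remains to control the random part. For $b\in R^n$, $u\in V$ and an interval $J$, let

$$U(b,u)=\sum_ib_i\big(1\{Z_i\le u_i\}-F(u_i)\big),$$

$$\mathcal N_J(b)=\sup_{u\in V}\Big|\sum_ib_i\big(1\{Z_i\le u_i,\ Z_i\in J\}-P(Z_i\le u_i,\ Z_i\in J)\big)\Big|.$$

Write $\mathcal N=\mathcal N_R$. Each $\mathcal N_J$ is a seminorm on $R^n$. Since $\mathbf e\in V$, every $u$ can be approximated from above, in all coordinates, by points of a countable dense subset of $V$. The supremum may therefore be restricted to that subset.

**LEMMA 4.1.** *There is an absolute constant $C_1$ such that, for $x>0$,*

$$E\mathcal N_J(b)\le C_1r\|b\|\,P(Z_1\in J)^{1/2},\qquad P\{\mathcal N(b)>\|b\|(C_1r+x)\}\le e^{-2x^2}.$$

*Proof.* The sets $\{(i,z):z\le u_i\}$, $u\in V$, are nonnegativity sets of functions in a vector space of dimension $p+2$. They form a Vapnik–Chervonenkis class of dimension at most $p+2\le3k$.

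Symmetrize and condition on $Z$. The resulting Rademacher process is sub-Gaussian for the $L_2$ metric of the measure with mass $b_i^21\{Z_i\in J\}$ at $(i,Z_i)$. The entropy integral and the uniform covering bound for such classes [22, Corollary 2.2.8 and Theorem 2.6.4] bound its expected supremum by an absolute constant times

$$r\Big(\sum_ib_i^21\{Z_i\in J\}\Big)^{1/2}.$$

Jensen's inequality gives the first assertion. Changing $Z_i$ changes $\mathcal N(b)$ by at most $|b_i|$, so the second follows from the bounded differences inequality. □

For an integer $d\ge2$, let $x_\nu=F^{-1}(\nu/d)$ for $0<\nu<d$, with $x_0=-\infty$ and $x_d=\infty$. Call the closed intervals $[x_{\nu-1},x_\nu]$ the *$d$-cells*. For a function $H$ vanishing at $\pm\infty$, let $\operatorname{osc}_dH$ be its largest oscillation on a $d$-cell. By (B), $\operatorname{osc}_df\to0$ as $d\to\infty$. Define

$$\Omega_n(d)=\sup\big|U(w^+,v+x\mathbf e)-U(w^+,x'\mathbf e)\big|,$$

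where the supremum is over $w$, $v$, and all $x,x'$ in a common $d$-cell. At infinite arguments, $U$ is given its limiting value $0$.

**PROPOSITION 4.2.** *Let $B,\epsilon>0$.*

*(i) There is a constant $M$ such that $P\{\sup_w\mathcal N(w^+)>Mr\}\le e^{-Bk}$ for all $n$.*

*(ii) For every sufficiently large $d$, $P\{\Omega_n(d)>\epsilon r\}\le e^{-Bk}$ for all large $n$.*

*Proof.* We first reduce the problem to finitely many weights. Let $W_0=\{0\}$. For $l\ge1$, let $W_l$ be a $2^{-l}$-net of the unit ball of $V$ with at most $(3\cdot2^l)^{2k}$ points. Let $\pi_lw$ be a point of $W_l$ nearest to $w$.

The vectors $(\pi_lw)^+-(\pi_{l-1}w)^+$ have norm at most $3\cdot2^{-l}$, and there are at most $e^{8lk}$ of them. Apply Lemma 4.1 to each, with $2x^2=(B+9)lk$. The total exceptional probability is at most

$$\sum_{l\ge1}e^{-(B+1)lk}\le e^{-Bk}.$$

Outside the exceptional event, for every $L\ge0$,

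$$\sup_w\mathcal N\big(w^+-(\pi_Lw)^+\big)\le r\sum_{l>L}3\cdot2^{-l}\Big(C_1+\sqrt{(B+9)l/2}\Big).\tag{4.3}$$

The case $L=0$ proves (i).

For (ii), fix $L$ so that the right side of (4.3) is at most $\epsilon r$. Replacing $w$ by $\pi_Lw$ in the definition of $\Omega_n(d)$ then costs at most $2\epsilon r$.

Fix $w\in W_L$ and a cell $[x_{\nu-1},x_\nu]$, and put

$$b_i=\min(w_i^+,\delta/r),\qquad J=(x_{\nu-1}-K\delta,\ x_\nu+K\delta].$$

For large $n$, $P(Z_1\in J)\le2/d$. If $x,x'$ lie in the cell and $i\notin I^v$, the variable

$$1\{Z_i\le x+v_i\}-1\{Z_i\le x'\}$$

is unchanged when multiplied by $1\{Z_i\in J\}$. For every $i$, its centred version is bounded by $1$ in absolute value, with or without this factor. Using (2.9) on $I_w$ and on $I^v$, we obtain

$$\big|U(w^+,v+x\mathbf e)-U(w^+,x'\mathbf e)\big|\le2\mathcal N_J(b)+3\zeta r.\tag{4.4}$$

By Lemma 4.1, $E\mathcal N_J(b)\le C_1r\sqrt{2/d}\le\epsilon r$ when $d$ is large. Apply (2.10), to the summands and their negatives, with $b_0=\delta/r$ and $\tau^2=2/d$. For large $n$,

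$$P\{\mathcal N_J(b)>2\epsilon r\}\le\exp\Big\{-\frac{\epsilon^2k}{4/d+7\delta\epsilon}\Big\}\le e^{-\epsilon^2dk/5}.$$

The sum of these probabilities over $W_L$ and the $d$ cells is at most

$$\big(9\cdot4^L\,d\,e^{-\epsilon^2d/5}\big)^k,$$

which is at most $e^{-Bk}$ when $d$ is large. Together with (4.3) and (4.4), this gives $P\{\Omega_n(d)>7\epsilon r\}\le2e^{-Bk}$ for large $n$. Since $B$ and $\epsilon$ are arbitrary, (ii) follows. □

The differentiability of $T$ enters through the following variant of Lemma 4.8 of [19].

**LEMMA 4.3.** *Let $M',\epsilon>0$, and let $d_1,d_2,\dots$ be integers at least $2$. There is an integer $N\ge1/\epsilon$ with the following property. Suppose that $G\in\mathcal F$, that $0<t\le1/N$, and that $H=(G-F)/t$ satisfies*

$$\|H\|_\infty\le M',\qquad\operatorname{osc}_{d_l}H\le4/l\quad(1\le l\le N).$$

*Then $|T(G)/t+\int H\,d\mu|\le\epsilon$.*

*Proof.* Otherwise there are counterexamples $G_N,t_N,H_N$ for all large $N$. Pass to a subsequence along which $H_N$ converges at the endpoints of all the $d_l$-cells, $l\ge1$. Along it,

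$$\limsup_{N,N'\to\infty}\|H_N-H_{N'}\|_\infty\le8/l$$

for every $l$. So $H_N$ converges uniformly to some $H$, and $\operatorname{osc}_{d_l}H\le4/l$ for all $l$. Because the cells are closed, $H$ is continuous on $[-\infty,\infty]$, and it vanishes at both ends.

By (2.2), $T(G_N)/t_N\to-\int H\,d\mu$. Also $\int H_N\,d\mu\to\int H\,d\mu$. This is a contradiction. □

**Proof of Theorem 3.1.** Fix $B,\epsilon>0$, and take $M$ from Proposition 4.2(i). For each $l\ge1$, choose $d_l$ so large that $K\operatorname{osc}_{d_l}f\le1/l$ and, for all large $n$,

$$P\{\Omega_n(d_l)>r/l\}\le e^{-(B+l)k}.$$

Take $N$ from Lemma 4.3, with $M'=M+K\|f\|_\infty+1$. For large $n$, outside an event of probability at most $2e^{-Bk}$,

$$\sup_w\mathcal N(w^+)\le Mr,\qquad\Omega_n(d_l)\le r/l\quad(1\le l\le N).\tag{4.5}$$

Assume (4.5), and let $w,v$ be as in the theorem. Put

$$G=G(w,Z-v),\qquad t=r/a(w),\qquad H=(G-F)/t.$$

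By (4.1), $t\le1/N$ for large $n$, uniformly in $w$. By (4.2),

$$\sup_x\Big|rH(x)-U(w^+,v+x\mathbf e)-f(x)\sum_iw_i^+v_i\Big|\le e_nr.\tag{4.6}$$

Note that $|\sum w_i^+v_i|\le Kr$. Once $2e_n\le1/N$, (4.5) and (4.6) give $\|H\|_\infty\le M'$ and

$$\operatorname{osc}_{d_l}H\le2/l+K\operatorname{osc}_{d_l}f+2e_n\le4/l,\qquad l\le N.$$

Lemma 4.3 therefore yields

$$\Big|a(w)T(G)+r\int H\,d\mu\Big|\le\epsilon r.\tag{4.7}$$

In (4.6), we may replace $U(w^+,v+x\mathbf e)$ by $U(w^+,x\mathbf e)$ at a cost of at most $\Omega_n(d_N)\le\epsilon r$. By (2.3),

$$-\int U(w^+,x\mathbf e)\,d\mu(x)=\sum_iw_i^+\psi(Z_i).$$

Since $\int f\,d\mu=1$, it follows that

$$\Big|r\int H\,d\mu+\sum_iw_i^+\{\psi(Z_i)-v_i\}\Big|\le2|\mu|\epsilon r.\tag{4.8}$$

By (4.7) and (4.8), the supremum in (3.1) is at most $(1+2|\mu|)\epsilon r$ whenever (4.5) holds and $n$ is large. As $B$ and $\epsilon$ are arbitrary, the theorem is proved. □

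**Remark (1).** Suppose that up to $k$ responses, chosen after seeing the data, are replaced by arbitrary numbers. By (2.9), the function $H$ in the last proof changes by at most $\zeta$ in supremum norm, which can be absorbed in $e_n$. So (3.1) and (3.2) remain valid for the altered data, with the original errors in the linear terms.

**Remark (2).** The slopes also inherit finite sample resistance. Let $T$ be monotone. Suppose that, for some $\kappa>0$, $T(G)\le x$ whenever $G$ has mass less than $\kappa$ above $x$, and $T(G)\ge x$ whenever it has mass less than $\kappa$ below $x$. Let $I$ satisfy $\sum_Iw_i^+<\kappa a(w)$ for all unit $w\in V_0$.

By compactness, there is a $\theta>0$ with $\sum_Iw_i^++n\theta<\kappa a(w)$ for all these $w$. If $|X_i|\le D$ off $I$ and $s>D/\theta$, then

$$T(G(w,X-sw))<0<T(G(-w,X-sw)).$$

Hence $S(X)\le D/\theta$, and (2.8) gives $\|\hat v\|\le2D/\theta$, whatever the responses in $I$ may be.

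**Remark (3).** When $p\to\infty$, (3.2) is an approximation in Euclidean norm, and we do not claim asymptotic normality of every individual contrast. Differentiability for the supremum norm confines the results to bounded influence functions. The estimator involves a supremum over a sphere, and its computation for large $p$ is not addressed here.
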